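# The Worst-Case Consensus Error of Factored Gossip DiLoCo

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored Gossip DiLoCo splits synchronization into non-blocking mixing of parameters and blocking mixing of outer gradients. Its published consensus bound assumes that all workers have the same expected outer gradient, which fails even for quadratics. We remove this assumption, and also allow non-convex objectives, any outer learning rate, and any inner learning rate below $2/L$. For mixing that treats the workers symmetrically, including all-reduce and random matchings, the worst-case consensus error is finite exactly when an explicit growth factor is below one. When the curvature bounds hold for each minibatch, we determine the worst case exactly at every step. We also characterize when the published formula remains valid, and find the order of the consensus cost of removing blocking communication.

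## 1 Introduction

When workers train a model over slow links, waiting for synchronization can take longer than computing. DiLoCo [2] reduces this cost by taking $H$ local steps between global averages. Factored Gossip DiLoCo, due to Hewa Koneputugodage et al. [1], replaces the global average by two operations. Mix1 mixes parameters while the local steps run. Mix2 then mixes the outer gradients while the workers wait.

The main theoretical result of [1] concerns SGD on a convex $L$-smooth objective, with learning rate $\eta\le1/L$ and gradient variance $\sigma^2$. It bounds the mean squared distance between workers by $2\eta^2\sigma^2HF$, where

$$F=1+\frac{\rho_2}{1-\rho_1}\tag{1}$$

and $\rho_1,\rho_2$ are the contraction factors of Mix1 and Mix2. The proof assumes that a worker's expected outer gradient is the same as every other worker's, although they start from different points.

This assumption cannot simply be deleted. Take $f(x)=Lx^2/2$ with additive noise, $\eta=1/L$, a global Mix1 and no Mix2. In each round, the difference between two workers changes sign and receives fresh noise. Its second moment therefore grows without bound, whereas (1) gives $F=2$.

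In this paper, we find what replaces (1). In the same setting and without the extra assumption, we prove the bound with

$$F=\frac{1-\rho_1+\rho_2}{1-\theta},$$

where $\theta\ge\rho_1$ is an explicit maximum over a disc in the complex plane. For all-reduce and random matchings, the condition $\theta<1$ is necessary, and the bound is within a factor of five of the worst case. When $\theta=\rho_1$, it reduces to (1) and is exact. If every minibatch loss is convex and smooth, the exact worst-case factor is $1+\rho_2/(1-\theta)$.

The result separates designs that (1) treats alike. Using one random matching for both mixing steps gives (1) for every $H$. Using two independent matchings gives it only when $\eta LH\le(2-\eta L)(1-2/M)$, where $M$ is the number of workers. With no Mix2 and outer learning rate one, the best factor over all choices of Mix1 is $\Theta(1+\eta LH)$.

## 2 Related Work

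**Local SGD and Exact Synchronization.** With exact averaging, nonexpansiveness of the gradient step bounds the consensus error by $2\eta^2\sigma^2H$ without requiring $\eta LH$ to be small [3, 4]. Glasgow et al. [5] prove lower bounds for Local SGD by showing that noise biases the expected iterate. Controlling the difference between two workers' biases is the main difficulty in our upper bound.

**Gossip-based Optimization.** Analyses of decentralized SGD [6, 7] and of GASLoC [8] use a single mixing operator per round. Applying it after the local update corresponds to choosing the same matrix for Mix1 and Mix2. In that special case, the upper bound (1) follows directly from nonexpansiveness.

**Overlapping Communication and Computation.** CoCoD-SGD [9], Overlap-Local-SGD [10], LOSCAR-SGD [11] and LACCO [12] hide communication behind local steps and come with convergence upper bounds. The closest analysis to ours, apart from [1], is that of Zhou and Pu [13], whose algorithm is the case with no Mix2. They allow non-convex objectives and heterogeneous data. They require $\eta LH=O(1-\rho_1)$, and their drift term scales as $(1-\rho_1)^{-2}$. For convex objectives, identical data and positive semidefinite gossip, we obtain $(1-\rho_1)^{-1}$ on a range of learning rates that does not shrink with the spectral gap.

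**Averaged Operators.** Representing an operator by complex numbers is the scaled relative graph method of Ryu, Hannah and Yin [14]. The averagedness constant of a composition, and its tightness, are known [15, 16, 17]. Our deterministic Lemmas A.3 and C.1(i) are instances of these ideas. The coupling in Theorem 4.1(b) is standard in stability analysis [18]. The new ingredients are a reduction of two noisy trajectories to one deterministic trajectory (Lemma A.4), and losses that realize the worst case over many rounds (Appendix B).

As in [1], all workers sample from one distribution and the inner optimizer is SGD.

## 3 Preliminaries

**Factored Gossip DiLoCo.** There are $M\ge2$ workers, all initialized at $z_{m,0}=x_0$. Fix $H\ge1$, $0<\eta<2/L$ and an outer learning rate $\gamma>0$. Round $r$ computes

$$
\begin{aligned}
y_{m,r,0}&=z_{m,r},\\
y_{m,r,h+1}&=y_{m,r,h}-\eta\,g(y_{m,r,h},b_{m,r,h}),\qquad 0\le h<H,\\
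\Delta_{m,r}&=y_{m,r,H}-y_{m,r,0},\\
Z_{r+1}&=Z_rW_{1,r}+\gamma\,\Delta_rW_{2,r}.
\end{aligned}\tag{2}
$$

Here $b_{m,r,h}$ is a minibatch, and $Z_r,\Delta_r$ have one column per worker. The analysis in [1] has $\gamma=1$. The consensus error is

$$V_{r,h}=\frac1{M^2}\sum_{m,s=1}^M\|y_{m,r,h}-y_{s,r,h}\|^2 .$$

**Gossip-based Mixing.** The matrices $W_{1,r},W_{2,r}$ are doubly stochastic. The pairs $(W_{1,r},W_{2,r})$ are independent across rounds and independent of the minibatches. The two matrices within a pair may be dependent. We usually omit the index $r$.

Write $J=\mathbf 1\mathbf 1^\top/M$ and $\Pi=I-J$, and use the Frobenius norm for matrices. Call $X$ *centered* if $X\mathbf 1=0$. The contraction factors $\rho_1,\rho_2\in[0,1]$ satisfy

$$\mathbb E\|XW_i\|^2\le\rho_i\|X\|^2$$

for every centered $X$ and every round. We need contraction only in expectation.

**Assumptions.**

1. The objective $f$ has an $L$-Lipschitz gradient and a minimizer $x_*$, and $f+\frac\ell2\|\cdot\|^2$ is convex for a given $\ell\in[0,L]$.
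2. For all $x$, $\mathbb E\,g(x,b)=\nabla f(x)$ and $\mathbb E\|g(x,b)-\nabla f(x)\|^2\le\sigma^2$, where $\sigma>0$.
3. Minibatches are i.i.d. across workers and steps.

With $\ell=0$ these are the first three assumptions of [1]. With $\ell=L$ they impose no convexity. We do not use Assumption 4 of [1], which says that the conditional mean of $\Delta_{m,r}$ at the start of round $r$ does not depend on $m$.

Some statements use the following optional condition, and say so explicitly.

**(S)** We have $g(x,b)=\nabla\mathcal L(x,b)$, where every $\mathcal L(\cdot,b)$ has an $L$-Lipschitz gradient and $\mathcal L(\cdot,b)+\frac\ell2\|\cdot\|^2$ is convex.

**Notation.** Put

$$p=1+\eta\ell,\qquad S_h=\sum_{j=0}^{h-1}p^{2j},\qquad \nu=2\eta^2\sigma^2\Big(1-\frac1M\Big),\qquad G=\gamma^2\rho_2\,p^{2H}.$$

In the convex case, $p=1$, $S_h=h$ and $G=\gamma^2\rho_2$.

For a fixed algorithm, the *worst-case factor* $F^\star$ is the supremum of $\mathbb EV_{r,h}/(\nu S_H)$. The supremum ranges over all $r$, all $h\le H$, and all problems satisfying Assumptions 1–3, in any dimension and with any $x_0$.

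## 4 Consensus in Factored Gossip DiLoCo

We define the growth factor in Section 4.1 and state the main theorem in Section 4.2. Section 4.3 treats mixing of which only $\rho_1,\rho_2$ are known, and Section 4.4 determines when (1) holds. All proofs are in the appendices.

### 4.1 The Growth Factor

The two contraction factors do not describe how Mix1 and Mix2 interact. We call $(\lambda_1,\lambda_{12},\lambda_2)$ a *profile* of the mixing if $\lambda_i\ge\rho_i$ for $i=1,2$ and

$$\mathbb E\|XW_1+YW_2\|^2\le\lambda_1\|X\|^2+2\lambda_{12}\langle X,Y\rangle+\lambda_2\|Y\|^2\tag{3}$$

for all centered $X,Y$ and every round. By Young's inequality, $((1+t)\rho_1,\,0,\,(1+1/t)\rho_2)$ is a profile for every $t>0$.

The mixing is *isotropic* if (3) is an identity with $\lambda_i=\rho_i$. In that case we always use this profile. Any fixed distribution of $(W_1,W_2)$ that is invariant under relabeling the workers is isotropic, because each $\mathbb EW_iW_j^\top$ is then a linear combination of $I$ and $J$. This covers the four main configurations of [1].

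Let $D\subset\mathbb C$ be the closed disc whose diameter is the interval $[1-\eta L,\,1+\eta\ell]$. The *growth factor* of a profile is

$$\theta=\max_{\zeta\in D}\Big\{\lambda_1+2\gamma\lambda_{12}\operatorname{Re}(\zeta^H-1)+\gamma^2\lambda_2|\zeta^H-1|^2\Big\}.\tag{4}$$

Since $1\in D$, we have $\theta\ge\rho_1$. Real values of $\zeta$ correspond to eigendirections of quadratic objectives. Non-real values describe a difference between workers that turns as the Hessian changes.

### 4.2 The Consensus Bound

**Theorem 4.1.** *Suppose Assumptions 1–3 hold, and fix a profile with growth factor $\theta$.*

**(a)** *If $\theta<1$ and $0\le\lambda_{12}\le\gamma\rho_2$, then for all $r$ and $h\le H$,*

$$\mathbb EV_{r,h}\le\nu S_H\,\frac{1-\rho_1+G}{1-\theta}.\tag{5}$$

*If $\theta<1$ and $\lambda_{12}$ is arbitrary, the same bound holds with numerator $1+G$.*

**(b)** *If (S) also holds, then for any $\theta$ and $\lambda_{12}$,*

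$$\mathbb EV_{r,h}\le\nu\Big(S_h+\gamma^2\rho_2\,p^{2h}S_H\sum_{j=0}^{r-1}\theta^j\Big).\tag{6}$$

**(c)** *If the mixing is isotropic, then for every $r$ and $h\le H$, the right side of (6) equals the supremum of $\mathbb EV_{r,h}$ over problems satisfying Assumptions 1–3 and (S).*

**(d)** *If the mixing is isotropic and $\rho_2>0$, then $F^\star<\infty$ if and only if $\theta<1$. When $\theta<1$ and $0\le\lambda_{12}\le\gamma\rho_2$,*

$$1+\frac G{1-\theta}\;\le\;F^\star\;\le\;1+\frac{G+\theta-\rho_1}{1-\theta}\;\le\;1+\frac{5G}{1-\theta}.\tag{7}$$

Part (a) allows the noise distribution to depend arbitrarily on the current point. Noise can then move the mean difference between two workers. We show that any such gain is paid for by a loss of variance, which can be tracked as one extra coordinate of a deterministic trajectory.

### 4.3 Using Only the Contraction Factors

Define

$$\kappa=\max_{\zeta\in D}|\zeta^H-1|,\qquad a_H=\frac{\eta LH}{2+\eta L(H-1)}<1 .$$

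In the convex case, $\kappa\le2a_H\le\min\{\eta LH,2\}$ by Lemma C.1.

**Corollary 4.2.** *For any mixing with contraction factors $\rho_1,\rho_2$, set*

$$\theta=\big(\sqrt{\rho_1}+\gamma\kappa\sqrt{\rho_2}\big)^2.\tag{8}$$

*Then (5) holds if $\theta<1$, and (6) holds under (S). For $\rho_2>0$, these bounds are sharp in the following senses.*

1. *Suppose that $\rho_1=0$, or that $\ell=L$, or that $\ell=0$ and $\eta L(H+1)\le1$. Then there are fixed symmetric mixing matrices with these contraction factors for which (6) is the exact worst case under (S). In particular, $\theta<1$ is necessary.*
2. *Let $\ell=0$ and fix $\eta$. Then $F^\star$ is bounded uniformly over $H$ and over all such mixing if and only if $\sqrt{\rho_1}+2\gamma\sqrt{\rho_2}<1$.*

### 4.4 Recovering the Original Factor

**Corollary 4.3.** *Let $\ell=0$ and $\rho_1<1$. If the mixing has a profile with $\lambda_1=\rho_1$ and*

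$$\gamma a_H\lambda_2\le\lambda_{12}\le\gamma\rho_2,$$

*then*

$$F^\star\le1+\frac{\gamma^2\rho_2}{1-\rho_1},\tag{9}$$

*with equality for isotropic mixing. Conversely, (9) is false for isotropic mixing with $\rho_2>0$ and $\lambda_{12}<\gamma a_H\rho_2$.*

This corollary uses neither Assumption 4 of [1] nor (S).

## 5 Results

Throughout this section, $f$ is convex.

### 5.1 Main Configurations

Let $\gamma=1$ and let $M\ge4$ be even. Averaging over a uniformly random perfect matching is an orthogonal projection $W$ with $\mathbb EW=J+\rho\Pi$, where $\rho=\frac{M-2}{2(M-1)}$. This gives the profiles in Table 1. For these profiles, Lemma C.1 gives

$$\sup_H\theta=\lim_{H\to\infty}\theta=\lambda_1+4(\lambda_2-\lambda_{12}).$$

| Configuration | Profile | Formula (1) | $\sup_H\theta$ | Worst-case factor $F^\star$ |
|---|---|---|---|---|
| LocalM1M2, shared matching | $(\rho,\rho,\rho)$ | $7/4$ | $3/7$ | $7/4$ for all $H$ |
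| LocalM1M2, independent matchings | $(\rho,\rho^2,\rho)$ | $7/4$ | $69/49$ | $7/4$ iff $a_H\le3/7$; infinite for large $H$ |
| GlobalM1 | $(0,0,1)$ | $2$ | $4$ | finite iff $\kappa<1$ |
| GlobalM1LocalM2 | $(0,0,\rho)$ | $10/7$ | $12/7$ | finite iff $\kappa^2<7/3$ |
| Global Mix1, two matchings in Mix2 | $(0,0,\rho^2)$ | $58/49$ | $36/49$ | at most $58/13$ for all $H$ |

*Table 1: Values for $M=8$, where $\rho=3/7$. Names follow [1]: "Global" is all-reduce and "Local" is a random matching. GlobalM1 has no Mix2. Formula (1) is evaluated at the expected contraction factors.*

**Shared and independent matchings.** With independent matchings, (1) holds exactly when $a_H\le\rho$. This is the condition $\eta LH\le(2-\eta L)(1-2/M)$. Sharing the matching removes the restriction at no communication cost.

**One and two blocking exchanges.** With a global Mix1, one matching in Mix2 does not keep $F^\star$ finite for large $H$, since $4\rho>1$. Two successive independent matchings always do, since $4\rho^2<1$.

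**No Mix2.** For GlobalM1 with $\eta=1/L$ and $H=2$, the point $\zeta=(1+\mathrm i)/2$ gives $\theta\ge5/4$. Two local steps already make the worst case grow exponentially in $r$.

### 5.2 Removing Blocking Communication

Let $W_2=I$, so that $\rho_2=1$.

**Arbitrary graphs.** Suppose $W_1$ is symmetric, with eigenvalues in $[0,a]$ on $\mathbf 1^\perp$, where $a=\sqrt{\rho_1}<1$. Then

$$\|XW_1+Y\|^2\le2\|X(W_1-\tfrac a2I)\|^2+2\|\tfrac a2X+Y\|^2\le a^2\|X\|^2+2a\langle X,Y\rangle+2\|Y\|^2 .$$

Thus $(\rho_1,\sqrt{\rho_1},2)$ is a profile. For $\gamma=1$, Corollary 4.3 gives (1) whenever $\eta LH\le\sqrt{\rho_1}$, however small the spectral gap is.

**Relaxed all-reduce.** The choice $W_1=cI+(1-c)J$, with $0\le c<1$, is isotropic with profile $(c^2,c,1)$. Hence

$$F^\star=1+\frac{\gamma^2}{1-c^2}\qquad\text{whenever }\gamma a_H\le c\le\gamma.\tag{10}$$

For $c=\gamma<1$, this is $1/(1-\gamma^2)$ for every $H$. The update is then $z_{m,r+1}=\gamma y_{m,r,H}+(1-\gamma)\bar z_r$, where a bar denotes the average over workers. This is a pull toward an anchor, as in [10]. At $\gamma=1$, no choice of Mix1 gives a factor independent of $H$.

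**Corollary 5.1.** *Let $W_2=I$, $\gamma=1$ and $\eta\le1/L$. Relaxed all-reduce with $c=a_H$ has $F^\star\le2+\eta LH$. If $\eta LH\ge2\pi$, then every Mix1, isotropic or not, has*

$$F^\star\ge1+\frac{\eta LH}{4\pi^2}.$$

For worst-case consensus error, this answers the question in [1] of whether Mix2 can be removed. At $\gamma=1$, removing it costs a factor $\Theta(1+\eta LH)$ under the best Mix1. At any fixed $\gamma<1$, relaxed all-reduce keeps the cost constant.

### 5.3 Convergence

Let $B=\|x_0-x_*\|$, and let $\hat y$ be the average of $y_{m,r,h}$ over all $m$, $0\le r<R$ and $1\le h\le H$.

**Corollary 5.2.** *If $\gamma\le1$ and $\eta\le1/L$, then*

$$\mathbb Ef(\hat y)-f(x_*)\le\frac{B^2}{2\gamma\eta RH}+\frac{\eta\sigma^2}M+\frac12L\eta^2\sigma^2HF^\star .$$

Fix $\gamma\le1$ and $\rho_1,\rho_2$ with $\sqrt{\rho_1}+2\gamma\sqrt{\rho_2}<1$, or use (10) with a fixed $c=\gamma<1$. Then $F^\star=O(1)$ uniformly in $\eta$ and $H$, and tuning $\eta$ gives

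$$O\left(\frac{LB^2}{RH}+\frac{\sigma B}{\sqrt{MRH}}+\frac{(L\sigma^2B^4)^{1/3}}{H^{1/3}R^{2/3}}\right).$$

This is the rate of exactly synchronized Local SGD [3, 4]. Under a restriction $\eta LH=O(1)$, the first term would be $LB^2/R$.

## 6 Ablations

**Dropping convexity.** For $\ell=L$ we have $\kappa=(1+\eta L)^H-1$. By Corollary 4.2, for $\rho_2>0$ the condition

$$\sqrt{\rho_1}+\gamma\sqrt{\rho_2}\,\big((1+\eta L)^H-1\big)<1$$

is necessary and sufficient for $F^\star$ to be finite for all mixing with these contraction factors. At $\gamma=\rho_2=1$, it forces $\eta LH<1-\sqrt{\rho_1}$. A restriction of the order used in [13] is therefore unavoidable for a uniform non-convex consensus bound.

**Adding outer momentum.** The proofs of (5) and (6) use only the centered part of the outer update. Both bounds remain valid if a vector common to all workers is added to that update. They therefore cover outer Nesterov momentum with a globally averaged buffer, which is used in the GlobalM1S variants of [1]. Outer learning rate $\gamma_0$ and momentum $\mu$ correspond to $\gamma=\gamma_0(1+\mu)$.

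## 7 Conclusion and Future Work

We bounded the consensus error of Factored Gossip DiLoCo without assuming a common expected outer gradient. For isotropic mixing, one growth factor gives the exact boundedness threshold and, under (S), the exact worst case at every step.

Some questions remain. Without (S), the two sides of (7) differ by up to a factor of five when $\theta>\rho_1$. When only the contraction factors are known, we prove necessity only in the cases listed in Corollary 4.2. Our hard problems depend on the horizon, have high dimension, and start far from the minimizer. They rule out uniform bounds such as (1), but do not show that one fixed problem diverges whenever $\theta\ge1$. Unsynchronized momentum and adaptive inner optimizers are not covered.

## References

[1] C. Hewa Koneputugodage et al. Factored Gossip DiLoCo: Reducing blocking communication in DiLoCo. ICML, 2026. arXiv:2606.22768.

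[2] A. Douillard et al. DiLoCo: Distributed low-communication training of language models. 2023.

[3] B. Woodworth et al. Is local SGD better than minibatch SGD? ICML, 2020.

[4] A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, M. Zaheer. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439.

[5] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS, 2022.

[6] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[7] Y. Takezawa, A. Koloskova, S. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154.

[8] P. Cagnasso, E. Belilovsky, E. Oyallon. Unifying local communications and local updates for LLM pretraining. arXiv:2606.11081.

[9] S. Shen et al. Faster distributed deep net training: Computation and communication decoupled stochastic gradient descent. IJCAI, 2019.

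[10] J. Wang, H. Liang, G. Joshi. Overlap Local-SGD: An algorithmic approach to hide communication delays in distributed SGD. arXiv:2002.09539.

[11] Y. Maziane, A. Mahran, A. Maranjyan, P. Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866.

[12] D. Kopyshevskiy, B. Thérien, N. Pinto, E. Oyallon. LACCO: Local accumulation with computation–communication overlap. arXiv:2611.17991.

[13] Y. Zhou, S. Pu. Accelerating decentralized optimization via overlapping local steps. arXiv:2601.01493.

[14] E. Ryu, R. Hannah, W. Yin. Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry. Math. Program., 2022.

[15] N. Ogura, I. Yamada. Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping. Numer. Funct. Anal. Optim., 2002.

[16] P. Combettes, I. Yamada. Compositions and convex combinations of averaged nonexpansive operators. J. Math. Anal. Appl., 2015.

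[17] X. Huang, E. Ryu, W. Yin. Tight coefficients of averaged operators via scaled relative graph. J. Math. Anal. Appl., 2020.

[18] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[19] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[20] Q. Rahman, G. Schmeisser. *Analytic Theory of Polynomials*. Oxford University Press, 2002.

## Appendix A: Consensus Upper Bounds and Proof

We use two classical results.

**Lemma A.1** (cocoercivity; [19, Theorem 2.1.5]). *If $\varphi$ is convex with a $K$-Lipschitz gradient, then $I-\frac2K\nabla\varphi$ is nonexpansive.*

**Lemma A.2** (Grace–Walsh–Szegő coincidence theorem, applied to the product; [20]). *If $\zeta_1,\dots,\zeta_H$ lie in a closed disc, then $\zeta_1\cdots\zeta_H=\zeta^H$ for some $\zeta$ in that disc.*

Put $\alpha=\eta(L+\ell)/(2p)\in(0,1)$. The disc $D$ has center $p(1-\alpha)$ and radius $p\alpha$. Applying Lemma A.1 to $f+\frac\ell2\|\cdot\|^2$ gives

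$$I-\eta\nabla f=p\big[(1-\alpha)I+\alpha P\big],\qquad P\text{ nonexpansive}.\tag{11}$$

In any Euclidean space, define

$$Q(u,w)=\lambda_1\|u\|^2+2\gamma\lambda_{12}\langle u,w\rangle+\gamma^2\lambda_2\|w\|^2 .$$

This form is nonnegative by (3). Call $u_0,\dots,u_H$ *admissible* if

$$\|u_{h+1}-p(1-\alpha)u_h\|\le p\alpha\|u_h\|\qquad(0\le h<H).$$

By (11), the difference of two gradient descent trajectories is admissible.

**Lemma A.3.** *Every admissible sequence satisfies $Q(u_0,u_H-u_0)\le\theta\|u_0\|^2$.*

*Proof.* By (4), it suffices to find $\zeta\in D$ with

$$\|u_H\|=|\zeta|^H\|u_0\|,\qquad\langle u_0,u_H\rangle=\operatorname{Re}(\zeta^H)\|u_0\|^2 .$$

If $u_0=0$, the whole sequence vanishes. If $u_0\ne0$ and a later term vanishes, the first such step shows that $0\in D$. Then $u_H=0$, and we take $\zeta=0$.

Otherwise, let $t_h=\|u_{h+1}\|/\|u_h\|$, and let $\phi_h\in[0,\pi]$ be the angle between $u_h$ and $u_{h+1}$. Admissibility says that $t_he^{\mathrm i\phi_h}\in D$. The center of $D$ is positive, so $t_he^{\mathrm i\psi}\in D$ for all $\psi\in[0,\phi_h]$.

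The angle between $u_0$ and $u_H$ is at most $\sum_h\phi_h$. It therefore equals $\sum_h\psi_h$ for some $\psi_h\in[0,\phi_h]$. Apply Lemma A.2 to the numbers $t_he^{\mathrm i\psi_h}$. ∎

The next lemma handles the noise. For a random vector, write $\operatorname{Var}u=\mathbb E\|u-\mathbb Eu\|^2$.

**Lemma A.4.** *Let $y_h,y'_h$ be independent SGD trajectories with deterministic starting points. Put $u_h=y_h-y'_h$, $\bar u_h=\mathbb Eu_h$, $v_h=\sqrt{\operatorname{Var}u_h}$ and $\nu_0=2\eta^2\sigma^2$. Then*

$$\mathbb E\|u_h\|^2\le p^{2h}\|u_0\|^2+\nu_0S_h,\qquad v_h^2\le\nu_0S_h.\tag{12}$$

*Moreover, there are numbers $c_0,\dots,c_H\ge0$ such that the sequence $(\bar u_h,c_h)$ is admissible and*

$$c_0^2=\nu_0S_H\,p^{-2H},\qquad v_H\le c_H\le p^Hc_0 .$$

*Proof.* Let $w_h=P(y_h)-P(y'_h)$ and $\bar w_h=\mathbb Ew_h$. Then $\|w_h\|\le\|u_h\|$ and

$$u_{h+1}=p\big[(1-\alpha)u_h+\alpha w_h\big]+\xi_h,\tag{13}$$

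where $\xi_h$ has mean zero given the past and $\mathbb E\|\xi_h\|^2\le\nu_0$. This gives the first bound in (12).

*Mean and variance.* Nonexpansiveness gives

$$\operatorname{Var}P(y_h)\le\mathbb E\|P(y_h)-P(\mathbb Ey_h)\|^2\le\operatorname{Var}y_h,$$

and likewise for $y'_h$. The trajectories are independent, so their variances add and $\operatorname{Var}w_h\le v_h^2$. Define $k_h=v_h^2-\operatorname{Var}w_h\in[0,v_h^2]$. From $\mathbb E\|w_h\|^2\le\mathbb E\|u_h\|^2$ we obtain

$$\|\bar w_h\|^2\le\|\bar u_h\|^2+k_h.\tag{14}$$

For $x\ge\sqrt{k_h}$, let $\Phi_h(x)=(1-\alpha)x+\alpha\sqrt{x^2-k_h}$. Minkowski's inequality and (13) give

$$v_{h+1}^2\le p^2\Phi_h(v_h)^2+\nu_0.\tag{15}$$

Since $\Phi_h(x)\le x$, the second bound in (12) follows.

Next, the function

$$x^2-\Phi_h(x)^2=\alpha k_h+\alpha(1-\alpha)\Big(x-\sqrt{x^2-k_h}\Big)^2$$

is nonincreasing in $x$. Hence

$$\Phi_h(x)^2-\Phi_h(v_h)^2\ge x^2-v_h^2\qquad\text{for }x\ge v_h.\tag{16}$$

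*The extra coordinate.* Start from the stated $c_0$ and set $c_{h+1}=p\,\Phi_h(c_h)$. We claim that

$$c_h^2-v_h^2\ge\nu_0\sum_{j=1}^{H-h}p^{-2j}.$$

This is an equality at $h=0$. If it holds at $h<H$, then $c_h\ge v_h\ge\sqrt{k_h}$, so $c_{h+1}$ is defined. By (15) and (16),

$$c_{h+1}^2-v_{h+1}^2\ge p^2(c_h^2-v_h^2)-\nu_0,$$

which proves the claim at $h+1$. In particular $c_H\ge v_H$. Also $c_{h+1}\le pc_h$, so $c_H\le p^Hc_0$.

Finally, taking means in (13) gives

$$(\bar u_{h+1},c_{h+1})=p(1-\alpha)(\bar u_h,c_h)+p\alpha\Big(\bar w_h,\sqrt{c_h^2-k_h}\Big).$$

By (14), $\|\bar w_h\|^2+c_h^2-k_h\le\|\bar u_h\|^2+c_h^2$. The sequence is therefore admissible. ∎

**Proof of Theorem 4.1(a).** Let $\mathbb E_r$ denote expectation conditional on everything before round $r$. Put

$$X=Z_r\Pi,\qquad Y=\mathbb E_r[\Delta_r]\Pi,\qquad \Xi=\Delta_r\Pi-Y .$$

Doubly stochastic matrices commute with $\Pi$, so

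$$Z_{r+1}\Pi=XW_1+\gamma YW_2+\gamma\,\Xi W_2 .$$

Conditionally, $\Xi$ has mean zero and is independent of $(W_1,W_2)$. The cross term vanishes, and (3) gives

$$\mathbb E_r\|Z_{r+1}\Pi\|^2\le Q(X,Y)+\gamma^2\rho_2\,\mathbb E_r\|\Xi\|^2 .$$

For matrices $A,A'$ with columns $a_m,a'_m$,

$$\frac2M\langle A\Pi,A'\Pi\rangle=\frac1{M^2}\sum_{m,s}\langle a_m-a_s,a'_m-a'_s\rangle .$$

It follows that

$$\mathbb E_rV_{r+1,0}\le\frac1{M^2}\sum_{m\ne s}\Big[Q(u_0,\bar u_H-u_0)+\gamma^2\rho_2v_H^2\Big].\tag{17}$$

Each summand uses the notation of Lemma A.4, applied conditionally to $u_h=y_{m,r,h}-y_{s,r,h}$.

Apply Lemma A.3 to $(\bar u_h,c_h)$, and write $x=c_H/c_0\in[0,p^H]$. The form $Q$ is additive over orthogonal coordinates, so

$$Q(u_0,\bar u_H-u_0)+c_0^2\,Q(1,x-1)\le\theta\big(\|u_0\|^2+c_0^2\big).$$

Since $v_H\le xc_0$, the summand in (17) is at most

$$\theta\big(\|u_0\|^2+c_0^2\big)+c_0^2E(x),\qquad E(x)=\gamma^2\rho_2x^2-Q(1,x-1).$$

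Expanding around $x=1$,

$$E(x)=\gamma^2\rho_2-\lambda_1+2\gamma(\gamma\rho_2-\lambda_{12})(x-1)-\gamma^2(\lambda_2-\rho_2)(x-1)^2 .$$

If $0\le\lambda_{12}\le\gamma\rho_2$, then

$$E(x)\le\gamma^2\rho_2(2p^H-1)-\rho_1\le G-\rho_1 .$$

Set $N=(1-1/M)c_0^2=\nu S_Hp^{-2H}$. Summing over pairs and taking expectations gives

$$\mathbb EV_{r+1,0}+N\le\theta\,(\mathbb EV_{r,0}+N)+N(1-\rho_1+G).$$

Let $F=(1-\rho_1+G)/(1-\theta)$. We have $F\ge1$ because $\theta\ge\rho_1$. Since $V_{0,0}=0$, induction gives $\mathbb EV_{r,0}+N\le NF$ for all $r$. By (12),

$$\mathbb EV_{r,h}\le p^{2h}\,\mathbb EV_{r,0}+\nu S_h.\tag{18}$$

The right side is at most $p^{2H}(\mathbb EV_{r,0}+N)\le\nu S_HF$, which proves (5).

For arbitrary $\lambda_{12}$, nonnegativity of $Q$ gives $E(x)\le G$. The same argument then yields the numerator $1+G$. ∎

**Proof of Theorem 4.1(b).** The mean $\bar u_H$ in (17) depends only on the marginal laws of the two trajectories. We may therefore compute it by giving both workers the same minibatches.

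Under (S), the representation (11) holds for every minibatch loss. The coupled difference $\tilde u_h$ is thus admissible on every sample path. Jensen's inequality and Lemma A.3 give

$$Q(u_0,\bar u_H-u_0)\le\mathbb E_rQ(u_0,\tilde u_H-u_0)\le\theta\|u_0\|^2 .$$

With $v_H^2\le\nu_0S_H$, inequality (17) becomes

$$\mathbb EV_{r+1,0}\le\theta\,\mathbb EV_{r,0}+\gamma^2\rho_2\nu S_H .$$

Unrolling this recursion and applying (18) proves (6). ∎

**Remark A.5 (Boundary case $\rho_2=0$).** Here $Z_r\Pi=0$ for all $r$, so (18) gives $F^\star\le1$ even when $\rho_1=1$. This is the bound for DiLoCo in [4].

**Remark A.6 (The common-mean assumption).** Assumption 4 of [1] says that $Y=0$. The decomposition above and (12) then give $\mathbb EV_{r+1,0}\le\rho_1\mathbb EV_{r,0}+\gamma^2\rho_2\nu S_H$, which recovers the result of [1].

## Appendix B: Matching Lower Bound and Proof

We first attain the bound with linear steps that vary in time. We then reproduce those steps with two fixed losses.

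Fix a final round $r$. A *linear model* is iteration (2), started at zero, with local steps

$$y_{m,j,h+1}=T_{j,h}\,y_{m,j,h}-\eta\sigma\,\varepsilon_{m,j,h}\,e_j\qquad(0\le j\le r,\ 0\le h<H).$$

The $T_{j,h}$ are deterministic symmetric matrices with spectrum in $[1-\eta L,p]$. The $e_j$ are deterministic unit vectors, and the $\varepsilon_{m,j,h}$ are independent uniform signs.

**Lemma B.1.** *Let $\zeta\in D$ and $\omega=\zeta^H-1$. There is a linear model such that, for $j<r$ and $X_j=Z_j\Pi$,*

$$
\begin{aligned}
\mathbb EV_{j+1,0}=\frac2M\,\mathbb E\Big[&\|X_jW_1+\gamma(\operatorname{Re}\omega)X_jW_2\|^2\\
&+\gamma^2(\operatorname{Im}\omega)^2\|X_jW_2\|^2+\gamma^2\|n_j^\top\Pi W_2\|^2\Big].
\end{aligned}\tag{19}
$$

*Here $n_j\in\mathbb R^M$ is independent of the mixing and has independent mean-zero entries of variance $\eta^2\sigma^2S_H$. In the final round, $\mathbb EV_{r,h}=p^{2h}\,\mathbb EV_{r,0}+\nu S_h$.*

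*Proof.* Define real Euclidean spaces by $\mathcal U_0=\{0\}$ and the orthogonal sums

$$\mathcal U_{j+1}=\mathcal U_j\oplus\mathcal U'_j\oplus\mathbb Re_j,$$

where $\mathcal U'_j$ is a new copy of $\mathcal U_j$. The model lives in $\mathcal U_{r+1}$.

In round $j<r$, identify $\mathcal U_j\oplus\mathcal U'_j$ with the complexification $\mathcal U_j+\mathrm i\,\mathcal U_j$. Write $\zeta=|\zeta|e^{\mathrm i\phi}$, and let $w^*$ denote the complex conjugate of $w$. On this subspace set

$$T_{j,h}\,w=p(1-\alpha)\,w+\big(\zeta-p(1-\alpha)\big)e^{2\mathrm ih\phi}\,w^* .$$

On its orthogonal complement set $T_{j,h}=pI$.

As a real-linear map, $w\mapsto cw^*$ is symmetric with eigenvalues $\pm|c|$. Since $|\zeta-p(1-\alpha)|\le p\alpha$, the matrix $T_{j,h}$ has the required spectrum. If $w=\zeta^hu$ with $u\in\mathcal U_j$, then $e^{2\mathrm ih\phi}w^*=w$, and so $T_{j,h}w=\zeta w$.

By induction on $j$, every $z_{m,j}$ lies in $\mathcal U_j$, and

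$$\Delta_{m,j}=\omega z_{m,j}+n_{m,j}e_j,\qquad n_{m,j}=-\eta\sigma\sum_{h<H}p^{H-1-h}\varepsilon_{m,j,h}.$$

The three terms of (19) are the components of $Z_{j+1}\Pi$ in $\mathcal U_j$, $\mathcal U'_j$ and $\mathbb Re_j$.

In round $r$, take $T_{r,h}=pI$. This gives the final identity. ∎

**Lemma B.2.** *For every linear model, each value $\mathbb EV_{r,h}$ is a limit of the corresponding values for problems satisfying Assumptions 1–3 and (S).*

*Proof.* Index the steps by $t=(j,h)$. Write $e_t=e_j$, $A_t=(I-T_t)/\eta$ and $k=(L-\ell)/2\ge0$. The operator norm of $A_t-kI$ is at most $(L+\ell)/2$.

Fix $\epsilon\in(0,1)$. Consider the perturbed model in which $A_t$ is replaced by $A_t^\epsilon=kI+(1-\epsilon)(A_t-kI)$ and $\sigma$ by $(1-\epsilon)\sigma$. The horizon is finite, and the noise and mixing matrices are bounded. All iterates therefore have norm below a deterministic $\varrho\ge1$, uniformly in $\epsilon$. By bounded convergence, the consensus errors tend to those of the original model as $\epsilon\to0$. It suffices to realize the perturbed model exactly.

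*A clock coordinate.* Add a scalar coordinate $\tau$ with loss $\mu\tau^2/2$, where $0<\mu<L$. Start every worker at $\tau=K$. All workers then agree in this coordinate. At step $t=(j,h)$ it equals $K\tau_t$, where

$$\tau_t=(1-\gamma+\gamma x^H)^j\,x^h,\qquad x=1-\eta\mu .$$

These polynomials in $x$ have distinct degrees $jH+h$. We can therefore choose $\mu$ so that the $\tau_t$ are distinct. Choose smooth functions $\chi_t:\mathbb R\to[0,1]$ with disjoint compact supports and $\chi_t=1$ near $\tau_t$.

*A cutoff.* Let $\psi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. For $0<\delta<1$, put

$$\psi(u)=\psi_0\big(\delta\log(\|u\|/\varrho)\big),\qquad\psi(0)=1 .$$

This function is smooth, has compact support, and equals one for $\|u\|\le\varrho$. Its gradient is $O(\delta/\|u\|)$ and its Hessian is $O(\delta/\|u\|^2)$.

*The losses.* Let the minibatch be a uniform sign, with

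$$
\mathcal L_\pm(u,\tau)=\frac\mu2\tau^2+\frac k2\|u\|^2+(1-\epsilon)\sum_t\chi_t(\tau/K)\,\psi(u)\Big[\tfrac12u^\top(A_t-kI)u\pm\sigma\langle e_t,u\rangle\Big],
$$

and let $f=(\mathcal L_++\mathcal L_-)/2$.

At any point, at most one summand is active. By the derivative bounds on $\psi$, the $uu$ block of the Hessian is

$$kI+(1-\epsilon)\sum_t\chi_t(\tau/K)\,\psi(u)\,(A_t-kI)+O(\delta),$$

uniformly in $(u,\tau)$ and $K$. Its spectrum is within $(1-\epsilon)(L+\ell)/2+O(\delta)$ of $k$.

For fixed $\delta$, the mixed block is $O(1/K)$ and the $\tau\tau$ entry is $\mu+O(1/K^2)$, again uniformly. Similarly,

$$\|\nabla\mathcal L_\pm-\nabla f\|\le(1-\epsilon)\sigma+O(\delta)+O(1/K).$$

Choose $\delta$ small and then $K$ large. Both Hessians then have spectrum in $[-\ell,L]$ everywhere, and the gradient noise has norm at most $\sigma$. The function $f$ is continuous and equals a nonnegative quadratic form outside a compact set, so it attains its infimum. Assumptions 1–3 and (S) hold.

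Finally, for $\|u\|<\varrho$,

$$\nabla\mathcal L_\pm(u,K\tau_t)=\big(A_t^\epsilon u\pm(1-\epsilon)\sigma e_t,\ \mu K\tau_t\big).$$

By induction over the steps, the run from $x_0=(0,K)$ follows the perturbed model in $u$ and the common clock in $\tau$. ∎

**Proof of Theorem 4.1(c).** Choose $\zeta$ attaining the maximum in (4). We have $\mathbb E\|n_j^\top\Pi\|^2=(M-1)\eta^2\sigma^2S_H$. For isotropic mixing, (19) therefore becomes

$$\mathbb EV_{j+1,0}=\theta\,\mathbb EV_{j,0}+\gamma^2\rho_2\nu S_H .$$

The model of Lemma B.1 thus attains equality in (6). Lemma B.2 and part (b) complete the proof. ∎

**Proof of Theorem 4.1(d).** Taking $h=H$ and $r\to\infty$ in part (c) gives

$$F^\star\ge1+G\sum_{j\ge0}\theta^j.\tag{20}$$

Together with part (a), this proves the equivalence and the first two inequalities in (7).

It remains to show that $\theta-\rho_1\le4G$. For $\zeta\in D$ and $\omega=\zeta^H-1$, the expression

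$$2\gamma\lambda_{12}\operatorname{Re}\omega+\gamma^2\rho_2|\omega|^2$$

is affine in $\lambda_{12}$, and $|\zeta|\le p$. At $\lambda_{12}=0$ it is at most $\gamma^2\rho_2(1+p^H)^2\le4G$. At $\lambda_{12}=\gamma\rho_2$ it equals $\gamma^2\rho_2(|\zeta|^{2H}-1)\le G$. ∎

## Appendix C: Proofs of the Corollaries

**Lemma C.1.** *Let $\ell=0$, and write $\omega=\zeta^H-1$ for $\zeta\in D$.*

*(i) We have $|\omega|^2\le-2a_H\operatorname{Re}\omega$, and $a_H$ is the smallest constant with this property. In particular, $\kappa\le2a_H$.*

*(ii) If $\eta L(H+1)\le1$, then $\kappa=1-(1-\eta L)^H$.*

*(iii) If $\eta LH\ge2\pi$, there is $\zeta\in D$ with $\zeta^H\in(-1,0)$ and $|\zeta|^{2H}\ge1-4\pi^2/(\eta LH)$.*

*Proof.* Put $q=1-\eta L$ and $\beta=(1-q)/(1+q)$, so that $a_H=\beta H/(1+\beta H)$. Membership in $D$ is equivalent to either of

$$|\zeta|^2-(1+q)\operatorname{Re}\zeta+q\le0,\qquad|1-\zeta|^2\le\beta(1-|\zeta|^2).\tag{21}$$

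(i) By Cauchy–Schwarz,

$$|\omega|^2\le|1-\zeta|^2\,H\sum_{j<H}|\zeta|^{2j}\le\beta H\,(1-|\zeta|^{2H}).$$

The ratio of the first and last expressions tends to one as $\zeta\to1$ along the boundary of $D$. Substituting $1-|\zeta|^{2H}=-2\operatorname{Re}\omega-|\omega|^2$ proves the inequality and its sharpness.

(ii) Let $t=|\zeta|\in[q,1]$. By (21),

$$|\omega|^2\le\Psi(t):=\beta(1-t^2)\Big(\sum_{j<H}t^j\Big)^2 .$$

For $q\le t<1$ we have $t^2\ge(H-1)/(H+1)$, and hence

$$(\log\Psi)'(t)\le-\frac{2t}{1-t^2}+\frac{H-1}t\le0 .$$

Thus $|\omega|^2\le\Psi(q)=(1-q^H)^2$, with equality at $\zeta=q$.

(iii) Put $\phi=\pi/H$ and $\delta=2\phi^2/(\eta L)$. The hypothesis gives $\delta\le\eta L/2<1$. For $\zeta=(1-\delta)e^{\mathrm i\phi}$, the first expression in (21) equals

$$-\delta(\eta L-\delta)+(1+q)(1-\delta)(1-\cos\phi)\le-\frac{\delta\eta L}2+\phi^2=0 .$$

So $\zeta\in D$. Moreover, $\zeta^H=-(1-\delta)^H$ and $(1-\delta)^{2H}\ge1-2H\delta=1-4\pi^2/(\eta LH)$. ∎

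**Proof of Corollary 4.2.** The profile $((1+t)\rho_1,0,(1+1/t)\rho_2)$ has growth factor

$$(1+t)\rho_1+(1+1/t)\gamma^2\kappa^2\rho_2 .$$

Its infimum over $t>0$ is (8). Apply Theorem 4.1 and pass to this infimum.

For sharpness, take $M=2$ and

$$W_1=J+\sqrt{\rho_1}\,\Pi,\qquad W_2=J\pm\sqrt{\rho_2}\,\Pi .$$

These matrices are symmetric and doubly stochastic. The mixing is isotropic, with growth factor

$$\max_{\zeta\in D}\big|\sqrt{\rho_1}\pm\gamma\sqrt{\rho_2}\,(\zeta^H-1)\big|^2 .$$

For a suitable sign, this equals (8) if $\rho_1=0$ or if $\kappa$ is attained at a real $\zeta$. When $\ell=L$, the binomial theorem shows that $\kappa$ is attained at $\zeta=1+\eta L$. When $\ell=0$ and $\eta L(H+1)\le1$, Lemma C.1(ii) applies. Theorem 4.1(c) now proves statement 1.

In statement 2, sufficiency follows from $\kappa\le2$. For necessity, choose the minus sign. By Lemma C.1(iii), the growth factor tends to $(\sqrt{\rho_1}+2\gamma\sqrt{\rho_2})^2$ as $H\to\infty$. If this limit is at least one, (20) gives $F^\star\to\infty$. ∎

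**Proof of Corollary 4.3.** By Lemma C.1(i),

$$2\gamma\lambda_{12}\operatorname{Re}\omega+\gamma^2\lambda_2|\omega|^2\le2\gamma(-\operatorname{Re}\omega)(\gamma a_H\lambda_2-\lambda_{12})\le0 .$$

Hence $\theta=\rho_1$, and (5) gives (9). For isotropic mixing, (20) gives equality.

If instead the mixing is isotropic with $\rho_2>0$ and $\lambda_{12}<\gamma a_H\rho_2$, sharpness of $a_H$ gives $\theta>\rho_1$. The lower bound (20) then exceeds the right side of (9). ∎

**Proof of Corollary 5.1.** With $c=a_H$, equation (10) gives

$$F^\star\le1+\frac1{1-a_H}=2+\frac{\eta LH}{2-\eta L}\le2+\eta LH .$$

For the lower bound, take $\zeta$ from Lemma C.1(iii) and write $\zeta^H=-x$. A doubly stochastic matrix has operator norm one, so

$$\|XW_1-(1+x)X\|\ge x\|X\| .$$

Equation (19) gives $\mathbb EV_{j+1,0}\ge x^2\,\mathbb EV_{j,0}+\nu H$. By Lemmas B.1 and B.2, with $h=H$ and $r\to\infty$,

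$$F^\star\ge1+\frac1{1-x^2}\ge1+\frac{\eta LH}{4\pi^2}.\qquad∎$$

**Proof of Corollary 5.2.** We follow the usual analysis of the averaged iterate [3, 4]. Fix a local step, with worker iterates $y_m$, mean $\bar y$ and consensus error $V$. Let $\bar g=\frac1M\sum_m\nabla f(y_m)$. The next mean is $\bar y^+=\bar y-\eta(\bar g+n)$, where $n$ has conditional mean zero and $\mathbb E\|n\|^2\le\sigma^2/M$.

Apply smoothness and convexity at each $y_m$, and average over $m$:

$$f(\bar y^+)-f(x_*)\le\langle\bar g,\bar y^+-x_*\rangle+\frac L2\|\bar y^+-\bar y\|^2+\frac L4V .$$

We also have

$$2\eta\langle\bar g+n,\bar y^+-x_*\rangle=\|\bar y-x_*\|^2-\|\bar y^+-x_*\|^2-\|\bar y^+-\bar y\|^2$$

and $-\mathbb E\langle n,\bar y^+-x_*\rangle=\eta\,\mathbb E\|n\|^2$. Using $\eta\le1/L$ and $\mathbb EV\le2\eta^2\sigma^2HF^\star$, we obtain

$$\mathbb Ef(\bar y^+)-f(x_*)\le\frac{\mathbb E\|\bar y-x_*\|^2-\mathbb E\|\bar y^+-x_*\|^2}{2\eta}+\frac{\eta\sigma^2}M+\frac12L\eta^2\sigma^2HF^\star .$$

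Mixing preserves means, so $\bar z_{r+1}=(1-\gamma)\bar z_r+\gamma\bar y_{r,H}$. Convexity of the squared norm gives

$$\|\bar z_r-x_*\|^2-\|\bar y_{r,H}-x_*\|^2\le\frac1\gamma\Big(\|\bar z_r-x_*\|^2-\|\bar z_{r+1}-x_*\|^2\Big).$$

Sum over local steps and rounds, divide by $RH$, and apply Jensen's inequality. ∎
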